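# How far can branching on vertices go for the $k$-vertex cut problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-vertex cut problem ($k$-VCP), one deletes a cheapest set of vertices so that at least $k$ connected components remain. The branch-and-price algorithm of Ciccarelli, Furini, Hojny and Lübbecke branches only on whether a single vertex is deleted. We determine the worst-case cost of this choice. Consider unit costs, at most $n$ vertices, $k\ge3$, and a ratio $\rho\ge1$ with $k\rho\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In the worst case, the smallest tree whose dual bound is within a factor $\rho$ of the optimum has
$$\exp\Theta_\varepsilon\Big(\frac{n\ln(2\rho)}{\rho^{3}}+\sqrt{\frac{kn\ln n}{\rho}}\Big)$$
leaves. The lower bound holds on graphs without symmetry. It survives all clique inequalities, the connectivity cut, and the restriction to connected clusters. The upper bound is attained by a greedy branching rule that needs only the natural relaxation. In contrast, branching on sums of cluster variables proves the ratio $2-2/k$ with $\binom nk$ leaves, and pricing still reduces to minimum cuts.

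**Key words:** vertex cuts; branch-and-price; tree size; lower bounds; branching rules

## 1. Introduction

An exact method based on integer linear programming (ILP) combines a relaxation with a branching scheme. When it fails on some instances, it is natural to ask which of the two should be improved. We study this question for the following problem.

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. For $X\subseteq V$, let $\operatorname{comp}(X)$ be the number of connected components of $G-X$.

**Definition 1 ($k$-vertex cut problem).** Let $c\in\mathbb R^V_{\ge0}$ and let $k\ge2$ be an integer. A *$k$-vertex cut* is a set $X$ with $\operatorname{comp}(X)\ge k$. The $k$-VCP asks for one minimizing $c(X)=\sum_{v\in X}c_v$.

We denote the optimal value by $z$ and assume $0<z<\infty$. The problem is polynomially solvable for $k=2$ and NP-hard for each fixed $k\ge3$ (Cornaz et al. 2019).

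Ciccarelli et al. (2026) showed that, in a model with both vertex and cluster variables, only the vertex variables need to be integral. Their algorithm therefore branches on these alone, and it outperforms the earlier exact methods on the standard benchmark. They strengthen it by a connectivity cut and by symmetry handling. They also test exact clique separation, and they suggest connectivity constraints on the clusters as a next step.

We show how much these measures, together with the best choice of branching variables, can achieve in the worst case. We measure a search tree by its size and by the dual bound that it proves.

### 1.1. Models and tree-size bounds from the literature

#### 1.1.1. The natural model

Let the binary variable $x_v$ indicate that $v$ is deleted. The model $\mathrm{ILP_N}$ of Furini et al. (2020) minimizes $c^\top x$ subject to
$$\sum_{v\in V}(1-x_v)-\sum_{\{u,v\}\in E(\mathcal F)}(1-x_u-x_v)\ge k\tag{1}$$
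for every acyclic spanning subgraph $\mathcal F$ of $G$.

#### 1.1.2. The extended model

Cornaz et al. (2019) use a variable $\lambda_S$ for each non-empty set $S\subseteq V$, called a *cluster*. Let $\mathscr C'$ be a family of cliques covering all vertices and edges. The model $\mathrm{ILP_{E2}}$ of Ciccarelli et al. (2026) minimizes $c^\top x$ over binary $x$ and $\lambda\ge0$ subject to
$$\sum_S\lambda_S=k,\tag{2a}$$
$$\sum_{S\ni v}\lambda_S+x_v=1,\qquad v\in V,\tag{2b}$$
$$\sum_{S:\,S\cap C\ne\emptyset}\lambda_S\le1,\qquad C\in\mathscr C'.\tag{2c}$$

Their implementation uses the variant $\mathrm{ILP^\star_{E2}}$, in which (2a) and (2b) have the sign $\ge$. For this variant, we assume that fixing $x_v=1$ removes all columns containing $v$. Appendix B explains why this is needed. The *connectivity cut* requires $c^\top x$ to be at least the minimum cost of splitting a component of $G$.

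#### 1.1.3. Bounds on the size of search trees

Exponential lower bounds for variable branching go back to Jeroslow (1974), and Dey et al. (2023) treat general disjunctions. Le Bodic and Nemhauser (2017) study, in an abstract model, the tree size needed to reach a given dual bound. Closest in spirit is the work of Dey et al. (2024). They bound strong-branching trees for vertex cover, almost tightly, in terms of the additive integrality gap. We know of no earlier results of this kind for the $k$-VCP.

Our branching rule first builds a dominating set and then merges its components along paths with at most two inner vertices. This strategy comes from work on connected dominating sets (Guha and Khuller 1998, Censor-Hillel et al. 2014). Cliques joined by matchings, which we use in Section 2.2, also serve as an extremal example in the latter paper.

### 1.2. Paper outline and contributions

Section 2 states our main theorem, a trade-off between tree size and dual bound. For unit costs, $k\ge3$ and $k\rho\le n^{1-\varepsilon}$, it is tight up to a constant factor in the exponent. The same section proves the lower bound by two constructions. Section 3 gives the matching branching rule and extends the upper bound to arbitrary costs, at the loss of a logarithmic factor in the exponent. Section 4 shows that, for fixed $k$, branching on cluster variables proves the ratio $2-2/k$ with a tree of polynomial size. Section 5 concludes.

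## 2. The size of trees that branch on vertices

A *node* is a pair $(F_0,F_1)$ of disjoint vertex sets, with $x_v$ fixed to $i$ for $v\in F_i$. The remaining vertices are *free*. Let $\zeta(F_0,F_1)$ be the dual bound computed at the node, with value $+\infty$ if its relaxation is infeasible.

**Definition 2.** Let $\rho\ge1$. A node is *closed* if $\zeta(F_0,F_1)\ge z/\rho$, and *open* otherwise. A *$\rho$-tree* is a binary tree with root $(\emptyset,\emptyset)$ in which every inner node branches on $x_v$ for a free vertex $v$, and every leaf is closed.

A proof of optimality is a $1$-tree. To treat all the models at once, we place their bounds between a weak and a strong one.

The *weak bound* $\zeta^-(F_0,F_1)$ is the minimum of $c^\top x$ over all $x\ge0$ that respect the fixings and satisfy
$$|R|+\sum_{v\in V\setminus(F_1\cup R)}x_{\operatorname{par}(v)}\ge k\tag{3}$$
for every rooted spanning forest of $G-F_1$. Here $R$ is the set of roots and $\operatorname{par}(v)$ is the parent of $v$.

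For the *strong bound*, let
$$\mathscr X(F_0,F_1)=\{X: F_1\subseteq X\subseteq V\setminus F_0,\ \operatorname{comp}(X)>\operatorname{comp}(\emptyset)\}.$$
Then $\zeta^+(F_0,F_1)$ is the minimum of $\mathbb E\,c(X)$ over all random sets $X\in\mathscr X(F_0,F_1)$ with $\mathbb E\operatorname{comp}(X)\ge k$.

We write $\chi^X$ for the incidence vector of $X$, and $\lambda^X$ for that of the family of components of $G-X$.

**Lemma 1.** *At every node, the linear programming (LP) values of $\mathrm{ILP_N}$, $\mathrm{ILP_{E2}}$ and $\mathrm{ILP^\star_{E2}}$ lie between $\zeta^-$ and $\zeta^+$. For $\mathrm{ILP^\star_{E2}}$, this remains true after adding any linear constraints satisfied by all points $(\chi^X,\lambda^X)$ with $X\in\mathscr X(F_0,F_1)$.*

*Proof.* See Appendix A. ∎

The added constraints may include all clique inequalities, the connectivity cut, and $\lambda_S=0$ for every disconnected $S$. They may even describe the convex hull of these points.

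To state our main result, put
$$\Psi(n,k,\rho)=\frac{n\ln(2\rho)}{\rho^3}+\sqrt{\frac{kn\ln n}{\rho}}.$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $\beta>0$ such that the following holds for all sufficiently large $n$, all $k\ge3$, and all $\rho\ge1$ with $k\rho\le n^{1-\varepsilon}$. All costs are one.*

*(a) There is a connected graph with at most $n$ vertices and no non-trivial automorphism on which, for every bound $\zeta\le\lceil\zeta^+\rceil$, every $\rho$-tree has at least $\exp(\Psi/\beta)$ leaves.*

*(b) On every instance with at most $n$ vertices, and for every bound $\zeta\ge\zeta^-$, the rule of Section 3.1 yields a $\rho$-tree with at most $\exp(\beta\Psi)$ leaves.*

For fixed $k\ge3$, the theorem gives the following regimes.

| Ratio $\rho$ | Logarithm of the worst-case tree size |
|---|---|
| any constant | $\Theta(n)$ |
| $n^\alpha$ with $0<\alpha\le1/5$ | $\Theta(n^{1-3\alpha}\ln n)$ |
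| $n^\alpha$ with $1/5<\alpha<1$ | $\Theta(n^{(1-\alpha)/2}\sqrt{\ln n})$ |

Part (a) applies to every variable selection rule, even if an optimal solution is known from the start. Symmetry handling based on graph automorphisms has no effect on these instances. A variable fixed by strong branching or reduced costs can be viewed as a branching with one closed child. Such fixings therefore change the count by a factor of only $O(n)$.

The rest of this section proves part (a).

### 2.1. Two tools

The first tool shows that a node is open by mixing a cheap cut with a cut that leaves many components.

**Lemma 2.** *Assume unit costs. Let $Y\subseteq X$ belong to $\mathscr X(F_0,F_1)$, with $\operatorname{comp}(Y)<k\le\operatorname{comp}(X)$. Then*
$$\zeta^+(F_0,F_1)\le|Y|+\tau|X\setminus Y|,\qquad\text{where }\ \tau=\frac{k-\operatorname{comp}(Y)}{\operatorname{comp}(X)-\operatorname{comp}(Y)}\le\frac{k}{\operatorname{comp}(X)}.$$

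*Proof.* Choose $X$ with probability $\tau$ and $Y$ otherwise. The expected number of components is exactly $k$. ∎

The second tool makes an instance connected and removes its symmetries.

**Lemma 3.** *Let $H$ be a graph with $n'$ vertices, where $n'$ is sufficiently large, and with maximum degree at most $n'/3$. Suppose that $H$ has a $k$-vertex cut, and that every such cut has at least $z_0$ vertices, where $z_0\le n'/3$. Then there are a connected graph $G$ without non-trivial automorphisms and a set $W$ of $2\lceil\log_2n'\rceil$ vertices such that $G-W=H$ and the unit-cost optimum of $G$ satisfies $z_0\le z<\infty$.*

*Proof.* See Appendix A. ∎

In the next two propositions, costs are one and $\zeta\le\lceil\zeta^+\rceil$. Both graphs come from Lemma 3, so they are connected and have no non-trivial automorphism.

### 2.2. Cliques joined by matchings

**Proposition 1.** *Let $n$ be sufficiently large, $3\le k\le n/4$ and $1\le\rho\le n^{1/4}$. On some graph with at most $n$ vertices, every $\rho$-tree has $\exp\Omega(n\ln(2\rho)/\rho^3)$ leaves.*

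*Proof.* Put
$$a=\lceil\rho\rceil,\qquad t=\Big\lfloor\frac{n}{100a^2}\Big\rfloor,\qquad m=5at,\qquad L=10a+1,\qquad s=\lfloor t/L\rfloor .$$

*The graph.* Take vertices $(i,j)$ with $1\le i\le m$ and $0\le j\le L$. For each $j$, the vertices $(\cdot,j)$ form a clique, called *layer* $j$. For each $i$, join the *centre* $(i,0)$ to the *tips* $(i,1),\dots,(i,L)$, forming *star* $i$. Add $k-2$ isolated vertices and call the result $H$.

Deleting fewer than $m$ vertices leaves some star intact, and this star connects all surviving vertices of the layers. Hence every $k$-vertex cut of $H$ has at least $m$ vertices. The centres form such a cut.

The graph $H$ has $n'\le60a^2t+n/4\le0.85n$ vertices. Its maximum degree is less than $m+L\le n'/3$. Lemma 3 therefore gives a graph $G$ with at most $n$ vertices and
$$z/\rho\ge m/\rho\ge5t.$$
Since $t=\Omega(\sqrt n)$, we also have $|W|\le t$.

*Walks in the tree.* A star has *type A* if its centre is deleted and its tips are kept. It has *type B* if its centre is kept and its tips are deleted.

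Fix a $\rho$-tree and a word $\sigma\in\{A,B\}^t$ with exactly $s$ letters $B$. Walk down from the root as follows.

- At a vertex of $W$, take the $1$-branch.
- At an isolated vertex of $H$, take the $0$-branch.
- At a vertex of the $j$-th distinct star encountered, take the branch prescribed by type $\sigma_j$.

Stop after the first branching in the $t$-th distinct star.

*Every node on the walk is open.* Let $Y=W\cup F_1$. Let $X$ consist of $W$, the tips of the stars given type B so far, and the centres of all other stars. Then $Y\subseteq X\subseteq V\setminus F_0$.

We have $|Y\setminus W|\le t+sL\le2t<m$, so $\operatorname{comp}(Y)=k-1\ge2$. In $G-X$, the layers $1,\dots,L$ are non-empty and no edge joins two layers. Thus $\operatorname{comp}(X)\ge L+k-2$. Finally, $|X\setminus Y|\le m+sL\le2m$. Lemma 2 yields
$$\zeta^+(F_0,F_1)\le3t+\frac{2m}{L-1}=4t .$$
Hence $\zeta(F_0,F_1)\le4t<z/\rho$.

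*Counting.* No walk meets a leaf, so each walk uses its entire word. The two types disagree on every vertex of a star. Walks for distinct words therefore part at the first letter in which the words differ. The tree thus has at least $\binom ts\ge(t/s)^s\ge L^s$ leaves. Since $\rho\le n^{1/4}$, we have $s=\Omega(n/\rho^3)$. Also $L\ge2\rho$, which gives the claim. ∎

### 2.3. Random split graphs

The second construction uses a random set system, as in the standard integrality gap examples for set cover.

**Proposition 2.** *Under the assumptions of Theorem 1, there is a graph with at most $n$ vertices on which every $\rho$-tree has at least $2^t$ leaves, where*
$$t=\Big\lfloor\frac{\varepsilon}{600}\sqrt{\frac{kn\ln n}{\rho}}\Big\rfloor .$$

*Proof.* Put $N=\lfloor n/10\rfloor$, $r=k-2$ and $p=\sqrt{\rho\ln n/(kn)}$. For large $n$, the assumption $k\rho\le n^{1-\varepsilon}$ gives
$$pk=o(1),\qquad Np\ge n^{\varepsilon/2},\qquad pt\le\frac{\varepsilon\ln n}{600},\qquad kn^{\varepsilon/2}\le t\le n^{1-\varepsilon/2}\sqrt{\ln n}.\tag{4}$$

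*The set system.* Choose $5N$ subsets of a set of $N$ *points*, including each point in each subset independently with probability $p$. With probability $1-o(1)$, the following properties hold.

1. The union of any $r$ of the subsets has at least $Npr/4$ points.
2. Every set of at most $t$ points is disjoint from at least $n^{1-\varepsilon/4}/5$ of the subsets.
3. No point lies in more than $N$ subsets.

We use the Chernoff bound: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

For property 1, a fixed union has mean size $N(1-(1-p)^r)\ge Npr/2$. The failure probability is thus at most $(5Ne^{-Np/16})^r=o(1)$.

For property 2, a fixed set of $t$ points misses a given subset with probability $(1-p)^t\ge e^{-2pt}\ge n^{-\varepsilon/4}$. The mean number of missed subsets is at least $\frac25n^{1-\varepsilon/4}$. By (4), the failure probability is at most $N^t\exp(-n^{1-\varepsilon/4}/20)=o(1)$.

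Property 3 fails with probability at most $N2^{5N}p^N=o(1)$.

*The graph.* Fix a set system with these properties. Make the points a clique. For each subset, add a vertex adjacent exactly to its points. Add one isolated vertex $u$, and call the result $H$. It has $6N+1$ vertices and maximum degree less than $2N$.

Deleting all points leaves more than $k$ components. Conversely, after any deletion, at most one component contains points and at most one is $\{u\}$. So a $k$-vertex cut contains the union of $r$ subsets. Lemma 3 with $z_0=Npr/4$ gives a graph $G$ with at most $n$ vertices, with $|W|\le t$, and with
$$z\ge\frac{Npr}{4}\ge\frac{\sqrt{kn\rho\ln n}}{132}\ge4\rho t .$$

*Open nodes.* Consider a node with $W\cap F_0=\emptyset$ and $u\notin F_1$, at which at most $t$ vertices outside $W\cup\{u\}$ are fixed. Let $Y=W\cup F_1$, and obtain $X$ from $Y$ by adding all points outside $F_0$.

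Since $u$ is isolated in $G-Y$ and $|Y|\le2t<z$, we have $2\le\operatorname{comp}(Y)<k$. Property 2 and (4) give
$$\operatorname{comp}(X)\ge n^{1-\varepsilon/4}/5-t\ge n^{1-\varepsilon/4}/10\ge k.$$
By Lemma 2,
$$\zeta^+(F_0,F_1)\le2t+\frac{10kN}{n^{1-\varepsilon/4}}\le2t+kn^{\varepsilon/4}\le3t,$$
so the node is open.

Now walk down a $\rho$-tree, taking the $1$-branch on $W$ and the $0$-branch on $u$. At the first $t$ other branchings, either child can be chosen without reaching a leaf. Hence there are at least $2^t$ leaves. ∎

### 2.4. Proof of Theorem 1(a)

If the second term of $\Psi$ is at least the first, apply Proposition 2. Otherwise $\rho\le n^{1/4}$, because for $n^{1/4}<\rho\le n$ the ratio of the first term to the second is at most $n^{-1/8}\ln(2n)<1$. Since also $k\le n^{1-\varepsilon}\le n/4$, Proposition 1 applies. ∎

## 3. A branching rule that attains the lower bound

Throughout this section, $\zeta\ge\zeta^-$ and $b=z/\rho$. Costs are arbitrary unless stated otherwise.

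Every open node has $c(F_1)<b$. A node without free vertices is closed: either $F_1$ is a $k$-vertex cut, or a forest with one root per component violates (3). Thus $2^n$ leaves always suffice. This is $\exp O(\Psi)$ for $\rho<16$, so in the analysis we assume $\rho\ge16$.

### 3.1. The rule

A *core* is a component of $G[F_0]$. A free vertex is *exposed* if it has no neighbour in $F_0$. At an open node, use the first applicable step, breaking ties arbitrarily.

**(R1)** If there are exposed vertices, branch on a free vertex whose closed neighbourhood contains the most exposed vertices.

**(R2)** If some free vertex is adjacent to at least two cores, branch on a free vertex adjacent to the most cores.

**(R3)** Otherwise, every free vertex is adjacent to exactly one core, its *owner*. Call two adjacent free vertices *rivals* if their owners differ. Branch on a free vertex whose rivals have the largest total cost.

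The choice takes polynomial time. It does not depend on $k$, $\rho$, $z$ or the LP solution, and it may select a variable whose LP value is integral.

### 3.2. The progress made by each step

**Lemma 4.** *Consider an open node at which every free vertex costs at most $\omega$, where $\omega\ge z/n$. Put $h=kn\omega/z$, so that $h\ge k$.*

*(i) If the set $U$ of exposed vertices is non-empty, the closed neighbourhood of some free vertex contains at least $|U|/(4h)$ of them.*

*(ii) If there are $Z\ge k$ cores, some free vertex is adjacent to at least $Z/(2h)$ of them.*

*Proof.* Take $k$ pairwise non-adjacent exposed vertices, or $k$ cores. Their free neighbours together with $F_1$ form a $k$-vertex cut. Since $c(F_1)<z/2$, the number of these neighbours is at least
$$\frac{z}{2\omega}=\frac{kn}{2h}.\tag{5}$$

For (i), let $\Delta$ be the maximum in (R1), and suppose that $\Delta<|U|/(4h)$. Summed over $U$, the numbers of free neighbours total at most $\Delta n$. So at least half of the vertices of $U$ have at most $2\Delta n/|U|<n/(2h)$ free neighbours each. Among these, a greedy choice gives at least $|U|/(2\Delta)>k$ pairwise non-adjacent vertices. Any $k$ of them contradict (5).

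For (ii), suppose that each free vertex is adjacent to at most $d$ cores. The $k$ cores with the fewest free neighbours have at most $kdn/Z$ such neighbours in total. By (5), $d\ge Z/(2h)$. ∎

The next lemma is the main step, and the source of the exponent $3$ in $\Psi$. If every vertex has cheap rivals, then a cheap fractional solution can be rounded to a $k$-vertex cut of cost less than $z$.

**Lemma 5.** *At an open node where (R3) applies, some free vertex has rivals of total cost at least $\rho^2z/(1024n)$.*

*Proof.* Let $D$ be the maximum in (R3). The *territory* of a core consists of the core and the vertices that it owns. The territories partition $V\setminus F_1$, and every edge between two territories joins a pair of rivals.

Since the node is open, there is an $x$ feasible for $\zeta^-$ with $c^\top x<b$. Put $\theta_0=4/\rho$. For $0<\theta\le\theta_0$, let
$$X_\theta=\{v:x_v\ge\theta\}.$$
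Then $F_1\subseteq X_\theta\subseteq V\setminus F_0$, and every component of $G-X_\theta$ contains a core.

The set $Y=X_{\theta_0}$ has cost less than $b/\theta_0=z/4$. Hence $j=\operatorname{comp}(Y)$ is less than $k$. Put
$$r=k-j\ge1,\qquad q(\theta)=\operatorname{comp}(X_\theta)-j .$$
Each component of $G-Y$ contains a core, and hence a component of $G-X_\theta$. So $q(\theta)\ge0$.

*Step 1: the thresholds create many components.* We claim that
$$\int_0^{\theta_0}q(\theta)\,d\theta\ge r/2.\tag{6}$$

Form a multigraph on the cores. Each pair $\{u,v\}$ of rivals outside $Y$ gives an edge of length $\max\{x_u,x_v\}$ between their owners. The spanning subgraph formed by the edges shorter than $\theta$ has $j+q(\theta)$ components. So the minimum spanning forest found by Kruskal's algorithm has $j$ trees and exactly $q(\theta)$ edges of length at least $\theta$. Its total length is therefore the integral in (6).

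Root each of these $j$ trees. We build a rooted spanning forest of $G-F_1$ as follows.

- In each root core, take a rooted spanning tree.
- Let $K$ be a non-root core. Let $\{u,v\}$ be the rival pair joining it to its parent core, with $v$ owned by $K$. Make $u$ the parent of $v$. Make $v$ the parent of one of its neighbours in $K$, and span $K$ from that neighbour.
- Attach every remaining free vertex to a neighbour in its owner.

This forest has $j$ roots. Parents in $F_0$ contribute zero to (3), and each selected rival pair contributes $x_u+x_v$. Thus (3) gives $k\le j+2\int_0^{\theta_0}q(\theta)\,d\theta$, which is (6).

*Step 2: choosing a threshold.* The values $\theta$ with $q(\theta)<r\rho/16$ contribute at most $r/4$ to (6). The other values therefore contribute at least $r/4$. Moreover, $\int_0^{\theta_0}c(X_\theta)\,d\theta\le c^\top x<b$. So there is a $\theta$ for which $X=X_\theta$ and $q=q(\theta)$ satisfy
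$$q\ge\frac{r\rho}{16}\ge r,\qquad c(X)\le\frac{4bq}{r}.\tag{7}$$

*Step 3: isolating components separately.* Within each component of $G-Y$, set aside one component of $G-X$. Let $Q_1,\dots,Q_q$ be the other components of $G-X$. Put $\eta=\rho z/(64n)$.

Fix $i$, and consider every rival pair $\{u,v\}$ in which the owner of $u$ lies in $Q_i$ and the owner of $v$ does not. At least one of $u,v$ belongs to $X$. Put $u$ into a set $A_i$ if $u\in X$ or $c_u\le\eta$. Otherwise put $v$, which then lies in $X$, into $A_i$. Deleting $F_1\cup A_i$ separates the cores in $Q_i$ from all other cores.

A vertex is chosen in the role of $u$ for at most one index $i$, because it has only one owner. These choices cost at most $c(X)+\eta n$ in total.

A vertex $v\in X$ is chosen in the other role only if it has a rival of cost greater than $\eta$ whose owner lies in $Q_i$. This happens for at most $D/\eta$ indices. Consequently,
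$$\sum_{i=1}^qc(A_i)\le c(X)(1+D/\eta)+\eta n.\tag{8}$$

*Step 4: assembling a cut.* Delete $Y$ and the $r$ cheapest sets $A_i$. Choose one core in each of the corresponding components $Q_i$, and one in each of the $j$ components set aside. These $k$ cores survive and are pairwise separated. By (7) and (8),
$$z\le c(Y)+\frac rq\Big(c(X)(1+D/\eta)+\eta n\Big)\le\frac z4+4b+\frac{4bD}{\eta}+\frac{16\eta n}{\rho}\le\frac{3z}4+\frac{4bD}{\eta}.$$
Hence $D\ge\eta\rho/16=\rho^2z/(1024n)$. ∎

### 3.3. Counting the leaves

**Lemma 6.** *Start at a node where every free vertex costs at most $\omega\ge z/n$, and put $h=kn\omega/z$. Apply the rule until all leaves are closed. Then every downward path contains at most*
$$13h\ln n+1024\,n/\rho^3$$
*$0$-branches.*

*Proof.* We count the $0$-branches of each step separately.

*Step (R1).* The set $U$ of exposed vertices never grows. By Lemma 4(i), each $0$-branch multiplies $|U|$ by at most $1-1/(4h)$. There are thus at most $4h\ln n+1$ of them.

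*Step (R2).* Once $U$ is empty, the number $Z$ of cores never grows. A $0$-branch on a vertex adjacent to $d\ge2$ cores decreases $Z$ by $d-1\ge d/2$. This is at least $Z/(4h)$, by Lemma 4(ii) if $Z\ge k$ and trivially if $Z<k\le h$. So there are at most $4h\ln n$ such branches.

*Step (R3).* Consider a $0$-branch on a vertex $v$ that is followed on the path by another application of (R3). Suppose that no $0$-branch of (R2) occurs before the next such application.

After $v$ is fixed, each of its rivals is adjacent to two distinct cores. The cores do not change until (R3) applies again, so by then all these rivals must be in $F_1$. They were free when $v$ was chosen. By Lemma 5, $c(F_1)$ has grown by at least $\rho^2z/(1024n)$.

Since $c(F_1)<b$ at open nodes, this occurs at most $1024n/\rho^3$ times. Every other $0$-branch of (R3), except possibly the last, can be charged to a distinct $0$-branch of (R2).

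The total is at most $12h\ln n+2+1024n/\rho^3$. Finally, $h\ln n\ge2$, because $h\ge2$ and $n\ge3$. ∎

*Proof of Theorem 1(b).* We show that an instance with $n$ vertices has a tree with $\exp O(\Psi+\ln n)$ leaves. This suffices, since the bound increases with $n$, and $\ln n=O(\Psi)$ in the range of the theorem.

If $b\le1$, every $1$-branch leads to a closed node, so there are at most $n+1$ leaves. Assume $b>1$, and put $B=\lceil b\rceil\le2z/\rho$. Every path has at most $B$ $1$-branches. By Lemma 6 with $\omega=1$, it has at most $M_1+M_2$ $0$-branches, where
$$M_1=\frac{13kn\ln n}{z},\qquad M_2=\frac{1024n}{\rho^3}.$$
The number of leaves is therefore at most
$$\binom{\lfloor M_1+M_2\rfloor+B}{B}\le\prod_{i=1}^B\Big(1+\frac{M_1}{i}\Big)\prod_{i=1}^B\Big(1+\frac{M_2}{i}\Big).$$

Since $\ln(1+y)\le\sqrt y$, the logarithm of the first product is at most
$$2\sqrt{M_1B}\le11\sqrt{kn\ln n/\rho}.$$
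The logarithm of the second product is at most
$$\int_0^B\ln(1+M_2/y)\,dy\le M_2\big(1+\ln(1+B/M_2)\big).$$
As $z\le n$, we have $B/M_2\le\rho^2$. So this term is $O(n\ln(2\rho)/\rho^3)$. ∎

### 3.4. Arbitrary costs

**Proposition 3.** *Let $k\rho\ln n\le n$ and $\zeta\ge\zeta^-$. For arbitrary non-negative costs, there is a $\rho$-tree with $\exp O(\Psi\ln n)$ leaves.*

*Proof.* Put $s=\sqrt{kn\ln n/\rho}$ and $\omega=b/s$. The assumption gives $1\le s\le n/\rho$, and hence $\omega\ge z/n$.

First branch on the vertices of cost greater than $\omega$, stopping at closed nodes. Each path has at most $s+1$ $1$-branches, so this stage ends with at most $(n+1)^{s+1}$ leaves.

Below each open leaf, apply the rule. Here $h\ln n=s$, so by Lemma 6 each resulting subtree has at most $(n+1)^{13s+1024n/\rho^3}$ leaves. ∎

## 4. Branching on the cluster variables

Integrality of $\lambda$ is not needed for the correctness of $\mathrm{ILP_{E2}}$. We now show that using it can nevertheless shorten the proof of a dual bound exponentially. Number the vertices $1,\dots,n$ and put
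$$y_v=\sum_{S:\,\min S=v}\lambda_S .$$
If $\lambda$ is binary, so is $y$. We may therefore branch on $y_v=0$ and $y_v=1$.

The ingredients are known. Representing a class by its first vertex is familiar from graph colouring (Campêlo et al. 2008), and Furini et al. (2020) use representatives for the $k$-VCP. We also need the following result of Garg et al. (2004).

*Let $A$ be a set of $k$ pairwise non-adjacent vertices. Suppose that $x\ge0$ vanishes on $A$ and sums to at least one on every path between two vertices of $A$. Then some subset of $V\setminus A$ of cost at most $(2-2/k)\,c^\top x$ separates the vertices of $A$ pairwise.*

**Theorem 2.** *For every $k\ge2$ and all non-negative costs, branching on $y$ in $\mathrm{ILP_{E2}}$ yields a tree with $\binom nk$ leaves, each with LP value at least $z/(2-2/k)$. At each node, the pricing problem reduces to $n$ minimum cut computations.*

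*Proof.* Branch on $y_1,y_2,\dots$ until $k$ variables are fixed to one or $n-k$ are fixed to zero. By (2a) and (2b), we have $\sum_vy_v=k$ and $y_v\le1$. So at each leaf, $y$ is the incidence vector of a $k$-set $A$, and the leaves correspond to the $k$-sets.

Let $(x,\lambda)$ be feasible at a leaf, and let $a\in A$. Since $y_a=1$, constraint (2b) gives $x_a=0$. It also shows that every positive column containing $a$ has $a$ as its first vertex. Hence no positive column contains two vertices of $A$.

For every edge $\{u,v\}$, constraints (2b) and (2c) imply
$$\sum_{S:\,u\in S,\ v\notin S}\lambda_S\le1-\sum_{S\ni v}\lambda_S\le x_v.\tag{9}$$
Let $v_0,\dots,v_\ell$ be a path between two vertices of $A$. The columns containing $v_0$ have total weight one. Each positive one contains $v_{i-1}$ but not $v_i$ for some $i$. By (9), $\sum_{i=1}^\ell x_{v_i}\ge1$. In particular, the vertices of $A$ are pairwise non-adjacent. The result of Garg et al. now gives $z\le(2-2/k)\,c^\top x$.

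The branching constraints add to the reduced cost of $S$ a term that depends only on $\min S$. Fix $\min S=v$ by including $v$ and excluding $1,\dots,v-1$. It remains to optimize a linear function of the chosen vertices and cliques, where choosing a vertex forces all cliques of $\mathscr C'$ containing it. This is a maximum closure problem, which is solved by one minimum cut (Picard 1976). ∎

For $k=3$, for example, $O(n^3)$ nodes prove the ratio $4/3$ on every instance. By Theorem 1, branching on vertices needs $2^{\Omega(n)}$ nodes in the worst case to prove any constant ratio.

## 5. Conclusions

For unit costs, $k\ge3$ and $k\rho\le n^{1-\varepsilon}$, we have determined the worst-case size of trees that branch on single vertices, up to a constant factor in the exponent. The answer is the same for the natural relaxation and for the much stronger bound $\zeta^+$. Clique separation, connected clusters, the connectivity cut and symmetry handling therefore cannot change the order of this exponent. This does not conflict with the good performance of branch-and-price on the benchmark instances. It does suggest testing the branching of Section 4 near the root when $k$ is small.

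Our lower bound does not cover general disjunctions, instance preprocessing, or cuts that combine integrality with the value of $k$, such as Gomory cuts and learned conflict constraints. We leave the trade-off for these methods open. We also do not know whether the extra logarithm in Proposition 3 is necessary.

## Appendix A. Deferred proofs

*Proof of Lemma 1.* We first compare the models with $\zeta^-$. Take a rooted spanning forest of $G-F_1$, and add the vertices of $F_1$ as isolated vertices. Inequality (1) for this forest reads
$$\sum_{v\in R}(1-x_v)+\sum_{v\notin F_1\cup R}x_{\operatorname{par}(v)}\ge k,$$
which implies (3).

In both extended models, the positive columns avoid $F_1$, and (9) holds. In each such column, a vertex of least depth is either a root or has its parent outside the column. The columns containing a given root have total weight at most one. By (9), those containing $v$ but not its parent have total weight at most $x_{\operatorname{par}(v)}$. Summing these bounds and using $\sum_S\lambda_S\ge k$ gives (3).

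We now compare the models with $\zeta^+$. Let $X$ be a random set feasible for $\zeta^+$, and put $(x,\lambda)=\mathbb E(\chi^X,\lambda^X)$. This point has cost $\mathbb E\,c(X)$. It satisfies the fixings, (2b), (2c), $\sum_S\lambda_S\ge k$, and all the added constraints. This settles $\mathrm{ILP^\star_{E2}}$.

Replacing the components of $G-X$ by the single cluster $V\setminus X$ gives a second point. It has the same $x$, satisfies (2b) and (2c), and has $\sum_S\lambda_S=1$. A convex combination of the two points satisfies (2a), which settles $\mathrm{ILP_{E2}}$.

Finally, the left-hand side of (1) at $\chi^X$ is at least the number of components of $\mathcal F-X$, and hence at least $\operatorname{comp}(X)$. Taking expectations settles $\mathrm{ILP_N}$. ∎

*Proof of Lemma 3.* Let $\ell=\lceil\log_2n'\rceil$. Label the vertices of $H$ by distinct words of $\{0,1\}^\ell$, using $\lfloor n'/2\rfloor$ complementary pairs and at most one further word. Let
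$$W=\{w_{i,a}:1\le i\le\ell,\ a\in\{0,1\}\}.$$
Join $w_{i,a}$ to the vertices whose $i$-th bit is $a$. On $W$, place a tree consisting of three paths of lengths $1$, $2$ and $2\ell-4$ with a common end. The resulting graph $G$ is connected.

Vertices of $W$ have at least $\lfloor n'/2\rfloor$ neighbours in $H$. Vertices of $H$ have degree at most $n'/3+\ell<\lfloor n'/2\rfloor$ in $G$. So every automorphism preserves $W$. It fixes $W$ pointwise, because the three paths have distinct lengths. It then fixes $H$ pointwise, because the labels are distinct.

Adding $W$ to a $k$-vertex cut of $H$ gives one of $G$, so $z<\infty$. If $|X|<z_0$, every surviving vertex of $W$ has a surviving neighbour in $H$. Each component of $G-X$ then contains a component of $H-X$, and there are fewer than $k$ of those. Hence $z\ge z_0$. ∎

## Appendix B. The model with inequality constraints

Ciccarelli et al. (2026) state that $\mathrm{ILP^\star_{E2}}$ is a correct model of the $k$-VCP. This requires the convention of Section 1.1.2 that columns containing deleted vertices are removed.

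To see this, let $G$ be the disjoint union of two $5$-cycles and a copy of $K_9$ minus an edge. Take unit costs and $k=6$. Each of the three parts can yield at most two components, so $z=2+2+7=11$.

Now set $x_v=1$ and $\lambda_{\{v\}}=1/2$ for the ten cycle vertices, and select the third part as one cluster with weight one. This point satisfies (2c) and the $\ge$ versions of (2a) and (2b). It has binary $x$ and cost $10$. The equality model $\mathrm{ILP_{E2}}$ is not affected.
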